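# Limit Laws for the Weighted Particle Filter over Growing Horizons in Detectable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kouritzin proved a quenched law of large numbers and central limit theorems for the weighted particle filter, with the time $n$ fixed and the number of particles $N$ tending to infinity. We let $n$ and $N$ grow together. Our models are detectable, have an informative sensor, and have transition and noise densities with two-sided bounds of exponential type. The signal may be nonlinear and unstable. For the filter's total mass, we find necessary and sufficient conditions on $N$ for the weak law of large numbers and for Donsker's theorem. The two thresholds for $\log N$ are the values at $1$ and $2$ of a relative entropy function $H_n$, and each has a Gaussian window of width $\sqrt n$. If $\log N=H_n(\alpha)+o(n)$ with $0<\alpha<2$, the limit is an $\alpha$-stable process with an explicit norming. For $\alpha<1$ the normalized filter is asymptotically a Poisson–Dirichlet mixture of samples from a tempered filter. In Kouritzin's failure example, with a Gaussian initial law, the thresholds are $(1.414\ldots)^n$ and $(1.769\ldots)^n$ particles, up to subexponential factors.

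*Key words:* Particle Filter, Functional Central Limit Theorem, Stable Process, Local Limit Theorem, Random Energy Model

*2020 MSC:* primary 60G35; secondary 60F17, 65C05

## 1 Introduction

In discrete-time filtering, a Markov chain $X$ on a complete, separable metric space $(E,\rho)$, with initial law $\pi_0$ and kernel $K$, is seen only through $Y_n=h(X_{n-1})+V_n$. Here $h:E\to\mathbb R^d$ is measurable, and the $V_n$ are i.i.d., independent of $X$, with a strictly positive, bounded density $g$. We write $P$ for the law of this model. The likelihood ratio of a path $x$ is
$$L_n(x)=\prod_{j=1}^n\frac{g(Y_j-h(x_{j-1}))}{g(Y_j)}.$$
Freeze the observations, and let $\mathfrak X,\mathfrak X^1,\mathfrak X^2,\dots$ be independent $(\pi_0,K)$-chains under a probability $Q^Y$ with expectation $E^Y$. The unnormalized filter and the weighted particle filter are
$$\sigma_n(f)=E^Y[L_n(\mathfrak X)f(\mathfrak X_n)],\qquad \sigma_n^N(f)=\frac1N\sum_{k=1}^NL_n(\mathfrak X^k)f(\mathfrak X^k_n).$$
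The mass $\sigma_n(1)$ is the Bayes factor used in model selection. The conditional law of $X_n$ is $\pi_n=\sigma_n/\sigma_n(1)$, which is estimated by $\pi_n^N=\sigma_n^N/\sigma_n^N(1)$.

Kouritzin [14, Theorems 5 and 6] analyzed this method for fixed $n$. He proved that $\sigma_n^N\Rightarrow\sigma_n$ almost surely and that the mean square error is $\gamma_n^W(f)/N$, where $\gamma_n^W(f)$ is the $Q^Y$-variance of $L_n(\mathfrak X)f(\mathfrak X_n)$. He also proved the central limit theorem and Donsker's theorem with this variance. These results leave open how long a given number of particles remains adequate, and what happens afterwards.

Bengtsson, Bickel and Li [3] showed that importance weights collapse in high dimension. Chatterjee and Diaconis [6] identified the required sample size as the exponential of a relative entropy, provided the log-weight is concentrated under the target. Beh, Flayac, Morio and Simatos [1] recently gave a necessary and sufficient condition for consistency in terms of the law of that log-weight. For a filter this law still has to be found, and consistency does not determine the fluctuations.

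Fluctuations are understood for the random energy model and its relatives, through the work of Bovier, Kurkova and Löwe [4], Ben Arous, Bogachev and Molchanov [2], Cranston and Molchanov [7] and Kabluchko [12]. The picture of two critical points with stable limits is theirs. The closest results to ours are [7,12], where the log-weight has independent, identically distributed increments. The passage from a local limit theorem to stable laws in Section 3 follows their approach.

The log-weight of a filter has dependent, possibly unbounded increments, driven by an observation path that need not be stationary. Local limit theorems for inhomogeneous chains were proved by Dolgopyat and Sarig [8] under uniform ellipticity, and by Hafouta, Pathirana and Williams [10] under uniform Doeblin or mixing conditions. Such uniformity is not available on unbounded state spaces like that of the example in [14]. Section 2 proves the required local limit theorem from detectability, jointly with the particle's final position.

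Our main results, Theorems 6 and 7, hold for the regular models of Definition 1. They determine for which sequences $N=N_n$ the weak law and Donsker's theorem survive. They also give the limit laws when $\log N=H_n(\alpha)+o(n)$ with $0<\alpha\le2$, where $H_n$ is defined in (1). Regularity is an extra hypothesis, not needed in [14] for fixed $n$. Proposition 9 gives a coarser threshold for arbitrary signals. We do not treat the iterated logarithm or large deviation statements of [14]. Section 4 computes the thresholds in the failure example of [14].

## 2 Notation and Tempered Filter

Put $w_n=L_n/\sigma_n(1)$ and $S_n=\log w_n$. Since $w_n$ is bounded for fixed $Y$ and $n$, we may define for $\theta>0$
$$\Lambda_n(\theta)=\log E^Y[w_n^\theta],\qquad s_n(\theta)^2=\Lambda_n''(\theta),\qquad H_n(\theta)=\theta\Lambda_n'(\theta)-\Lambda_n(\theta).\tag{1}$$
Let $\mu_{n,\theta}$ be the law on paths $(x_0,\dots,x_n)$ with density $e^{\theta S_n-\Lambda_n(\theta)}$ with respect to the signal law. Its last marginal $\pi_{n,\theta}$ is the *tempered filter*, and $\pi_{n,1}=\pi_n$. The derivatives of $\Lambda_n$ are the cumulants of $S_n$ under $\mu_{n,\theta}$. The number $H_n(\theta)\ge0$ is the relative entropy of $\mu_{n,\theta}$ with respect to the signal law, and $H_n'=\theta\Lambda_n''$.

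We write $B(x,r)$ for closed balls and $\Phi$ for the standard normal distribution function.

**Definition 1** *The model is* regular *if there are constants $A\ge1$, $\beta>0$, $q\in[0,1)$, a measure $m$ on $E$, a point $x_*$ and a measurable map $F:E\to E$ with the following properties. Write $u\approx v$ for $v/A-A\le u\le Av+A$.*

**(R1) Densities.** *$g$ is continuous, $K(x,dz)=p(x,z)m(dz)$, $\int e^{\rho(x_*,x)^\beta/A}\pi_0(dx)<\infty$, and*
$$-\log g(v)\approx|v|^\beta,\qquad-\log p(x,z)\approx\rho(F(x),z)^\beta .$$

**(R2) Volume.** *$m(B(x,A))\ge1/A$ and $m(B(x,r))\le A(1+r)^A$ for all $x,r$.*

**(R3) Detectability.** *For all $x,x'$, we have $|h(x)-h(x')|\le A(1+\rho(x,x'))$ and*
$$\rho(F(x),F(x'))\le q\rho(x,x')+A(1+|h(x)-h(x')|).$$

**(R4) Informative sensor.** *$\liminf_n n^{-1}\sum_{j<n}1_O(X_j)>0$ almost surely, where $O$ is the set of $x$ with*
$$m\times m\{(z,z')\in B(x,A)^2:|h(z)-h(z')|\ge1/A\}\ge1/A.$$

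**Example 1** Let $m$ be a probability and let $p$ be bounded away from $0$ and $\infty$. Let $h$ be bounded and not $m$-a.e. constant, and let $g$ be Gaussian or Laplace. The model is regular for every $\pi_0$: use the metric $\rho\wedge1$ and a constant $F$.

**Example 2** Let $E$ be Euclidean and let $g$ and $\pi_0$ be Gaussian. Let $K(x,\cdot)$ be Gaussian with mean $F(x)$ and a fixed nonsingular covariance. The model is regular, with $\beta=2$ and $O=E$, in both of the following cases.

(a) $F$ is Lipschitz and $h$ is bi-Lipschitz.

(b) $h(x)=Gx$ with $G\ne0$, and $F(x)-F_0x$ is bounded for a detectable pair of matrices $(F_0,G)$. For (R3), choose a matrix $J$ and a norm in which $F_0-JG$ is a strict contraction.

Neither case requires a recurrent signal.

For the rest of this section the model is regular. Set
$$u_j(z)=-\log g(Y_{j+1}-h(z)),\qquad \xi_j=1+|V_{j+1}|^\beta+\rho(F(X_j),X_{j+1})^\beta .$$
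Then $S_n+\sum_{j<n}u_j(x_j)$ does not depend on $x$. Intervals of times are intervals of nonnegative integers. By (R2),
$$\sup_x\int e^{-\kappa\rho(x,z)^\beta}m(dz)<\infty\quad\text{for every }\kappa>0.\tag{2}$$
The first lemma collects what we need from the realization of $(X,Y)$.

**Lemma 1** *$P$-almost surely, $\pi_0(B(X_0,A))>0$ and the following hold.*

*(a) For some $M,c>0$, the numbers $r_i=1+\sup_{I\ni i}\big(\sum_{j\in I}(\xi_j-M)\big)^+$, where $I$ ranges over finite intervals, satisfy $\sum_{i\le n}e^{cr_i}=O(n)$.*

*(b) For each $T$ there are $\delta>0$ and numbers $\Delta_j(t)\in[0,1/\delta]$ such that, for all large $n$ and all $|t|\le T$,*
$$\iint_{B(X_j,A)^2}\big[1-\cos t(u_j(z)-u_j(z'))\big]m(dz)m(dz')\ge t^2\Delta_j(t),\qquad\sum_{j=1}^{n-1}\Delta_j(t)\ge\delta n .$$

**Proof.** The first claim holds because $X_0$ lies in the support of $\pi_0$.

(a) By (R1) and (2), the conditional tail of $\xi_j$ given $X_0,\dots,X_j,V_1,\dots,V_j$ has a deterministic exponential bound. Quantile coupling on an enlarged space gives $\xi_j\le\bar\xi_j$, where $(\bar\xi_j)_{j\in\mathbb Z}$ is i.i.d. with an exponential moment. Take $M>E\bar\xi_0$ and define $\bar r_i\ge r_i$ from this two-sided sequence. Then $\bar r_0$ is at most $1+\bar\xi_0$ plus the maxima of two random walks with negative drift, so it has an exponential moment. Apply the ergodic theorem.

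(b) Define, by continuity at $t=0$,
$$\psi(v;a,a',t)=t^{-2}\Big[1-\cos\Big(t\log\frac{g(v-a)}{g(v-a')}\Big)\Big].$$
If $a\ne a'$, the logarithm is not constant in $v$, since otherwise $g$ would be periodic and not integrable. By continuity its range contains an interval. Hence $\int\psi g\,dv>0$ for every $t$. By compactness there are $R,\delta_0>0$ such that $\int_{|v|\le R}\psi g\,dv\ge\delta_0$ whenever $|a|,|a'|\le A(1+A)$, $|a-a'|\ge1/A$ and $|t|\le T$. Put
$$\Delta_j(t)=1_{\{|V_{j+1}|\le R\}}\iint_{B(X_j,A)^2}\psi\big(V_{j+1};h(z)-h(X_j),h(z')-h(X_j),t\big)\,m(dz)m(dz').$$
The first inequality is immediate. The functions $\Delta_j$ are uniformly bounded and uniformly Lipschitz on $[-T,T]$. Given $X$, they are independent, with means at least $\delta_0A^{-1}1_O(X_j)$. The strong law on a sufficiently fine finite grid of $t$, together with (R4), gives the second inequality. It suffices to treat integer $T$. □

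Fix such a realization and a compact interval $\Theta\subset(0,\infty)$. Positive constants $c,C$ may depend on these and on the model, but not on $n$, on time indices or on $\theta\in\Theta$. Lemma 1(a) and the definition of $r_i$ give
$$\sum_{i\le n}r_i^5=O(n),\qquad r_n=O(\log n),\qquad r_j\le r_i+M|i-j|,\qquad\sum_{j\in I}\xi_j\le M|I|+r_i\ \ (i\in I).\tag{3}$$

With respect to $\pi_0\times m^n$, the density of $\mu_{n,\theta}$ is proportional to $\prod_{j<n}b_j$, where
$$b_j=e^{-\theta u_j(x_j)}p(x_j,x_{j+1})\le C .$$
Let $D_j=\rho(x_j,X_j)^\beta$. The triangle inequality and (R3) give, for some $q'\in(0,1)$,
$$c(D_{j+1}-q'D_j)-C\xi_j\le|Y_{j+1}-h(x_j)|^\beta+\rho(F(x_j),x_{j+1})^\beta\le C(D_j+D_{j+1}+\xi_j).$$
The left inequality uses $(a+b)^\beta\le(1+\eta)a^\beta+C_\eta b^\beta$ with $(1+\eta)q^\beta<1$. Since the middle expression is nonnegative, we may decrease $c$. Thus (R1) yields
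$$e^{-C(D_j+D_{j+1}+\xi_j)}\le b_j\le e^{-c_0(D_{j+1}-q'D_j)+C\xi_j},\qquad|u_j(x_j)|\le C(D_j+\xi_j),\tag{4}$$
with $c_0>0$ so small that $\int e^{c_0D_0}d\pi_0<\infty$.

The next lemma keeps tempered paths near the true signal. Its proof is in the spirit of Ruelle's superstability estimates [16].

**Lemma 2** *Let $\kappa=c_0(1-q')/2$. For every interval $I\subset[0,n]$ and $i\in I$,*
$$\mu_{n,\theta}\Big[\exp\Big(\kappa\sum_{j\in I}D_j\Big)\Big]\le e^{C(|I|+r_i)}.$$
*Consequently $\|u_j(x_j)\|_{L^8(\mu_{n,\theta})}\le Cr_j$ for $j<n$.*

**Proof.** For an interval $J$ with $I\subset J\subset[0,n]$, let $\mathcal E_J$ be the event that $D_l\le R$ at the sites $l\in[0,n]\setminus J$ adjacent to $J$. Condition on the coordinates outside $J$ and suppose that $\mathcal E_J$ occurs. The conditional expectation of $\exp(\kappa\sum_JD_j)$ is a ratio of two integrals over $x_J$. Both involve only the factors $b_j$ that depend on $x_J$.

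In the numerator use the upper bound in (4). In the exponent, each $D_l$ with $l\in J\setminus\{0\}$ has coefficient at most $\kappa-c_0(1-q')=-\kappa$. If $0\in J$, then $D_0$ has coefficient at most $c_0$. The adjacent sites contribute at most $c_0R$. By (2) and (3), the numerator is at most $e^{C(|J|+r_i+R)}$.

In the denominator restrict each $x_l$ to $B(X_l,A)$. The lower bound in (4), (R2) and $\pi_0(B(X_0,A))>0$ bound it below by $e^{-C(|J|+r_i+R)}$. So the ratio is at most $e^{C_1(|J|+r_i+R)}$, with $C_1$ independent of $R$. Choose $\kappa R=C_1+1$.

If $J$ maximizes $\sum_J(D_j-R)$ among intervals containing $I$, then $\mathcal E_J$ occurs. Therefore
$$\mu_{n,\theta}\big[e^{\kappa\sum_I(D_j-R)}\big]\le\sum_{J\supset I}\mu_{n,\theta}\big[e^{\kappa\sum_J(D_j-R)};\mathcal E_J\big]\le e^{C_1(r_i+R)}\sum_{\ell\ge1}\ell e^{-\ell}.$$
This proves the first claim. Taking $I=\{j\}$ gives $\mu_{n,\theta}(D_j>t)\le e^{Cr_j-\kappa t}$, and the second claim follows from (3) and (4). □

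We obtain decay of correlations by coupling two copies on local Doeblin sets. This device comes from the theory of filter stability; see Douc, Gassiat, Landelle and Moulines [9].

**Lemma 3** *Let $0\le i\le l\le j\le n$. If $\varphi$ depends on $x_0,\dots,x_i$ and $\psi$ on $x_j,\dots,x_n$, then under $\mu_{n,\theta}$*
$$|\mathrm{Cov}(\varphi,\psi)|\le C\|\varphi\|_4\|\psi\|_4\,e^{-c(j-i)/r_l}.$$

**Proof.** Put $\ell=j-i$. By Cauchy–Schwarz we may assume $\ell\ge r_l$. Let $x,x'$ be independent with law $\mu_{n,\theta}$. By Lemma 2 and (3), with probability at least $1-2e^{-\ell}$,
$$\sum_{k=i}^j(D_k+D_k'+\xi_k)\le C_2\ell .\tag{5}$$
Let $G_k=\{z:\rho(z,X_k)^\beta\le4C_2\}$ if $\xi_k\le4C_2$, and $G_k=\emptyset$ otherwise. By (4), there is $\varepsilon>0$ with $b_k\ge\varepsilon1_{G_k}(x_k)1_{G_{k+1}}(x_{k+1})$. Given the paths, independently declare each $k\in[i,j)$ a *cut* of $x$ with probability
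$$\varepsilon1_{G_k}(x_k)1_{G_{k+1}}(x_{k+1})/b_k,$$
and do the same for $x'$.

On (5), at most $\ell/4$ summands exceed $4C_2$. So at least $\ell/2$ indices have conditional probability at least $(\varepsilon/C)^2$ of being a cut of both paths. The event $\mathcal N$ that there is no common cut thus has probability at most $Ce^{-c\ell}$.

On the event that the first common cut is $k$, the density of $(x,x')$ has the form
$$\Gamma(x_0,\dots,x_k,x_0',\dots,x_k')\,\Upsilon(x_{k+1},\dots,x_n)\,\Upsilon(x'_{k+1},\dots,x'_n).$$
Exchanging the two paths after time $k$ preserves this density and $\varphi(x)-\varphi(x')$, and it changes the sign of $\psi(x)-\psi(x')$. Hence
$$2\,\mathrm{Cov}(\varphi,\psi)=E\big[(\varphi(x)-\varphi(x'))(\psi(x)-\psi(x'));\mathcal N\big],$$
and Hölder's inequality finishes the proof. □

**Lemma 4** *For large $n$, all $\theta\in\Theta$ and all measurable $f$ with $|f|\le1$,*
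$$cn\le\Lambda_n''(\theta)\le Cn,\qquad|\Lambda_n'''(\theta)|\le Cn,\qquad|\partial_\theta\pi_{n,\theta}(f)|\le C\log^2n.\tag{6}$$
*For each $T$ there is $c_T>0$ such that, for large $n$ and all such $\theta,f$,*
$$\big|\mu_{n,\theta}[f(x_n)e^{\mathrm itS_n}]\big|\le e^{-c_Tnt^2}+e^{-n},\qquad|t|\le T.\tag{7}$$

**Proof.** Lemmas 2 and 3 and (3) give
$$\Lambda_n''\le C\sum_{l<n}\sum_{\ell\ge0}r_l(r_l+M\ell)e^{-c\ell/r_l}\le C\sum_{l<n}r_l^3\le Cn .$$
Let $\bar u_j$ be $u_j(x_j)$ minus its mean. For $i\le l\le j$, the mean of $\bar u_i\bar u_l\bar u_j$ equals both $\mathrm{Cov}(\bar u_i,\bar u_l\bar u_j)$ and $\mathrm{Cov}(\bar u_i\bar u_l,\bar u_j)$. Apply Lemma 3 across the larger gap, whose length we call $\ell$. This gives
$$|\Lambda_n'''|\le C\sum_{l<n}\sum_{\ell\ge0}(2\ell+1)(r_l+M\ell)^3e^{-c\ell/r_l}\le C\sum_{l<n}r_l^5\le Cn.$$
Likewise,
$$|\partial_\theta\pi_{n,\theta}(f)|=|\mathrm{Cov}(S_n,f(x_n))|\le C\sum_{\ell\ge0}(r_n+M\ell)e^{-c\ell/r_n}\le Cr_n^2\le C\log^2n.$$

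For (7), fix $t$. By Lemma 1(b), one parity class $\mathcal J\subset[1,n-1]$ has $\sum_{\mathcal J}\Delta_j(t)\ge\delta n/2$. Condition on the coordinates outside $\mathcal J$, which include $x_n$. The $x_j$ with $j\in\mathcal J$ become independent, with $m$-densities proportional to $b_{j-1}b_j$. The normalizing constants are at most $C\int p(x_{j-1},z)m(dz)=C$.

Call $j$ good if $D_{j-1}+D_{j+1}+\xi_{j-1}+\xi_j\le R$. For good $j$, (4) shows that the conditional density is at least some $c_R>0$ on $B(X_j,A)$. The conditional characteristic function $\phi_j$ of $u_j(x_j)$ then satisfies
$$1-|\phi_j(t)|^2\ge c_R^2t^2\Delta_j(t).$$
By Lemma 2 and (3), $\sum_{j\le n}(D_j+\xi_j)\le Cn$ outside an event of probability $e^{-n}$. In that case at most $2Cn/R$ indices are not good. Take $R$ so large that they contribute at most $\delta n/4$ to $\sum_{\mathcal J}\Delta_j(t)$. Then $\prod_{\mathcal J}|\phi_j(t)|\le\exp(-c_R^2\delta nt^2/8)$, which proves (7).

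Finally, $|\mu_{n,\theta}[e^{\mathrm itS_n}]|\ge1-t^2\Lambda_n''/2$. Taking $t=n^{-1/2}$ in (7) gives $\Lambda_n''\ge cn$. □

We can now prove the local limit theorem. It and the theorems of Section 3 also hold along subsequences of $n$, with the same proofs.

**Proposition 5** *Let $\theta_n\in\Theta$, and let $f_n:E\to[-1,1]$ be measurable with $\pi_{n,\theta_n}\circ f_n^{-1}\Rightarrow\nu$. Write $\mu_n=\mu_{n,\theta_n}$, $s_n=s_n(\theta_n)$ and $f_n=f_n(x_n)$.*

*(a) Under $\mu_n$, $\big((S_n-\Lambda_n'(\theta_n))/s_n,\,f_n\big)\Rightarrow\mathcal N(0,1)\times\nu$.*

*(b) $\sup_y\mu_n(y\le S_n\le y+1)\le C/\sqrt n$.*

*(c) Let $y_n=\Lambda_n'(\theta_n)+o(\sqrt n)$. If a measurable $\chi$ is continuous $dy\times\nu$-a.e. and $|\chi(y,v)|\le Ce^{-\eta|y|}$ for some $\eta>0$, then*
$$\sqrt{2\pi}\,s_n\,\mu_n[\chi(S_n-y_n,f_n)]\to\iint\chi(y,v)\,dy\,\nu(dv).$$

**Proof.** Let $\varphi:[-1,1]\to[1,2]$ be continuous. For real $u$, (6) on a slightly larger $\Theta$ gives
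$$\mu_n\big[\varphi(f_n)e^{u(S_n-\Lambda_n'(\theta_n))/s_n}\big]=\pi_{n,\theta_n+u/s_n}(\varphi\circ f_n)\,e^{u^2/2+O(n^{-1/2})}\to\nu(\varphi)e^{u^2/2}.$$
Convergence of these Laplace transforms, for all such $\varphi$, gives (a).

For the rest we use the classical smoothing argument [5, Chapter 10]. The function $\chi_0(y)=(\sin^2y+\sin^2(\sqrt2y))/y^2$ is strictly positive and integrable. For each real $u$, the function $\chi_u(y)=e^{\mathrm iuy}\chi_0(y)$ equals $\int e^{\mathrm ity}\hat\chi_u(t)dt$, with $\hat\chi_u$ continuous and supported in some $[-T,T]$. Thus
$$s_n\mu_n[\varphi(f_n)\chi_u(S_n-y_n)]=\int\hat\chi_u(t/s_n)\,\mu_n\big[\varphi(f_n)e^{\mathrm it(S_n-y_n)/s_n}\big]dt .$$
By (6) and (7), the integrand is bounded by $C(e^{-ct^2}+e^{-n})1_{\{|t|\le Ts_n\}}$, whatever $y_n$ is. Taking $u=0$ and $\varphi=1$ proves (b).

For $y_n$ as in (c), part (a) and dominated convergence give the limit
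$$\sqrt{2\pi}\,\hat\chi_u(0)\,\nu(\varphi)=(2\pi)^{-1/2}\nu(\varphi)\int\chi_u(y)\,dy.$$
By Lévy's continuity theorem, the law of $(S_n-y_n,f_n)$ multiplied by $\sqrt{2\pi}s_n\chi_0(y)$ converges weakly to $\chi_0(y)\,dy\,\nu(dv)$. This proves (c) for $\chi$ of compact support. Part (b) controls the tails. □

We record two consequences. For fixed $\theta$, any real $y_n$ and any $|f_n|\le1$, part (a) along subsequences gives
$$\mu_{n,\theta}[f_n;\,S_n\le\Lambda_n'(\theta)+y_ns_n(\theta)]=\Phi(y_n)\pi_{n,\theta}(f_n)+o(1).\tag{8}$$
Part (b) gives
$$\sup_{\theta\in\Theta,\,y\in\mathbb R}\mu_{n,\theta}\big[e^{-|S_n-y|/2}\big]\le C/\sqrt n.\tag{9}$$

## 3 Weighted Particle System over Growing Horizons

Let $N=N_n$ be positive integers and let $f_n:E\to[-1,1]$ be measurable. Both may depend on $Y$, and the exceptional set of observations below does not depend on them. All limits are as $n\to\infty$, under $Q^Y$. Write $w_n^k=w_n(\mathfrak X^k)$ and
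$$U_n(t)=\sum_{k\le Nt}\big[w_n^kf_n(\mathfrak X_n^k)-\pi_n(f_n)\big],\qquad z_n(\theta)=\frac{\log N-H_n(\theta)}{\theta s_n(\theta)}.$$
Thus $U_n(1)/N=(\sigma_n^N(f_n)-\sigma_n(f_n))/\sigma_n(1)$. Processes converge in $D[0,1]$ with the $J_1$ topology, and $W$ is standard Brownian motion.

We use Skorokhod's theorem [13, Theorem 16.14]: if sums of $N_n\to\infty$ row-wise i.i.d. variables converge in law to a Lévy process at time one, then the partial sum processes converge to that process. It gives the following criterion. Suppose that $\zeta_n^k$ are i.i.d. in $k$, that $N\to\infty$, and that
$$Ne_n^2\to0,\qquad N\big(Ee^{\mathrm iu\zeta_n^1}-1-\mathrm iue_n\big)\to\Psi(u)\quad(u\in\mathbb R),\tag{10}$$
where the $e_n$ are real and $\Psi$ is a Lévy exponent. Expanding the logarithm of the characteristic function shows that $\sum_{k\le Nt}(\zeta_n^k-e_n)$ converges to the Lévy process with exponent $\Psi$.

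Our first main result gives the range of validity of the fixed-time limits.

**Theorem 6** *For a regular model and $P$-almost all $Y$, the following hold.*

**LLN:** *For every sequence $N$,*
$$\frac{\sigma_n^N(f_n)}{\sigma_n(1)}-\Phi(z_n(1))\,\pi_n(f_n)\to0\quad\text{in probability}.$$
*In particular, $\sigma_n^N(1)/\sigma_n(1)\to1$ in probability if and only if $z_n(1)\to\infty$.*

**SLLN:** *If $\liminf z_n(1)/\sqrt{\log n}>1$, then $(\sigma_n^N(f_n)-\sigma_n(f_n))/\sigma_n(1)\to0$ almost surely.*

**Donsker's CLT:** *Suppose $N\to\infty$ and $\liminf\pi_{n,2}(f_n^2)>0$. If $z_n(2)\to z\in[-\infty,\infty]$, then*
$$\frac{\sigma_n(1)\,U_n}{\sqrt{N\gamma_n^W(f_n)}}\Rightarrow\sqrt{\Phi(z)}\;W .$$
*In particular, the left side converges to $W$ if and only if $z_n(2)\to\infty$.*

**Remark 1** Once Proposition 5(a) is known, the equivalence in the LLN also follows from [1]. For exponentials of Lévy processes, the factor $\sqrt{\Phi(z)}$ appears in [12, Theorem 1.3].

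**Proof.** *LLN.* Truncate the weights at $N$. The truncated summands have mean $m_n=\mu_{n,1}[f_n;S_n\le\log N]$. Since $H_n(1)=\Lambda_n'(1)$, (8) gives $m_n=\Phi(z_n(1))\pi_n(f_n)+o(1)$. For $0<\varepsilon\le1$, a union bound and Chebyshev's inequality give
$$Q^Y\Big(\Big|\frac{\sigma_n^N(f_n)}{\sigma_n(1)}-m_n\Big|>\varepsilon\Big)\le NQ^Y(w_n>N)+\frac{E^Y[w_n^2;w_n\le N]}{N\varepsilon^2}\le\frac{\mu_{n,1}[e^{-|S_n-\log N|}]}{\varepsilon^2}.\tag{11}$$
This tends to zero by (9).

*SLLN.* Choose $\eta>1$ such that $z_n(1)\ge y_n:=\eta\sqrt{\log n}$ eventually, and put $\theta_n=1+y_n/s_n(1)$. For large $n$ we have $e^{-|y|}\le e^{(\theta_n-1)y-|y|/2}$ for all $y$. By (9) and (6),
$$\mu_{n,1}[e^{-|S_n-\log N|}]\le\frac C{\sqrt n}N^{1-\theta_n}e^{\Lambda_n(\theta_n)}=\frac C{\sqrt n}e^{-y_nz_n(1)+y_n^2/2+o(1)}\le Cn^{-(1+\eta^2)/2}.$$
So (11) is summable, and the Borel–Cantelli lemma applies.

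*Donsker's CLT.* Let $t_n^2=Ne^{\Lambda_n(2)}$ and $y=w_n/t_n$. Then $\log t_n=\Lambda_n'(2)+z_n(2)s_n(2)$, and
$$NE^Y\big[e^{\mathrm iuyf_n}-1-\mathrm iuyf_n\big]=\mu_{n,2}\big[y^{-2}(e^{\mathrm iuyf_n}-1-\mathrm iuyf_n)\big].$$
The last integrand differs from $-\frac12u^2f_n^21_{\{y\le1\}}$ by at most $C_u\min(y,1/y)$. By (8) and (9), the expression equals $-\frac12u^2\Phi(z)\pi_{n,2}(f_n^2)+o(1)$.

Since $\Lambda_n(1)=0$ and $\Lambda_n'(1)\ge0$, (6) gives $\Lambda_n(2)\ge cn$. Hence $e_n=\pi_n(f_n)/t_n$ satisfies $Ne_n^2\to0$. Moreover,
$$\frac{N\gamma_n^W(f_n)}{\sigma_n(1)^2}=t_n^2\pi_{n,2}(f_n^2)-N\pi_n(f_n)^2\sim t_n^2\pi_{n,2}(f_n^2).$$
Apply (10) along subsequences on which $\pi_{n,2}(f_n^2)$ converges. The equivalence follows by taking subsequences on which $z_n(2)$ converges. □

With fewer particles, the relevant parameter is
$$\alpha_n=\sup\{\theta>0:H_n(\theta)\le\log N\}\in[0,\infty].$$
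By (6), $\alpha_n\to\alpha\in(0,\infty)$ if and only if $\log N=H_n(\alpha)+o(n)$. In that case $\log N=H_n(\alpha_n)\ge cn$ for large $n$, and we define
$$a_n=e^{\Lambda_n'(\alpha_n)}\big(\sqrt{2\pi}\,s_n(\alpha_n)\big)^{-1/\alpha_n}.$$
Let $\tau_\alpha(y)$ be $0$, $1_{\{y\le1\}}$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Put $c_n=E^Y[w_nf_n\tau_\alpha(w_n/a_n)]$, so that $c_n=\pi_n(f_n)$ when $\alpha>1$.

**Theorem 7** *For a regular model and $P$-almost all $Y$, the following hold whenever $\alpha_n\to\alpha\in(0,2]$ and $\pi_{n,\alpha_n}\circ f_n^{-1}\Rightarrow\nu$.*

**Stable limit:** *If $\alpha<2$, then $a_n^{-1}\sum_{k\le Nt}[w_n^kf_n(\mathfrak X_n^k)-c_n]$ converges to the $\alpha$-stable Lévy process with exponent*
$$\Psi(u)=\int\!\!\int_0^\infty\big(e^{\mathrm iuyv}-1-\mathrm iuyv\,\tau_\alpha(y)\big)\frac{dy}{y^{1+\alpha}}\,\nu(dv).$$

**Boundary CLT:** *If $\alpha=2$ and $\nu\ne\delta_0$, then $U_n/\bar a_n\Rightarrow W$, where $\bar a_n^2=NE^Y[w_n^2f_n^2;w_n\le a_n]$.*

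**Normalized filter:** *If $\alpha<1$, then $\pi_n^N(f_n)\Rightarrow\sum_iP_iv_i$. Here $(P_i)$ has the Poisson–Dirichlet$(\alpha,0)$ law, and the $v_i$ are i.i.d. with law $\nu$, independent of $(P_i)$. If $\alpha=1$, then $\pi_n^N(f_n)-\pi_{n,\alpha_n\wedge1}(f_n)\to0$ in probability.*

**Remark 2** For the Bayes factor, $f_n=1$ and $\nu=\delta_1$. For general $f_n$, every subsequence has a further subsequence along which $\nu$ exists. The stable limit is nondegenerate unless $\nu=\delta_0$.

**Remark 3** For $1<\alpha<2$, the relative error of the Bayes factor has exact order $a_n/N$ in probability. The $L^2$-rate of [14] has order $t_n/N$, with $t_n^2=Ne^{\Lambda_n(2)}$. By (6),
$$\log(t_n/a_n)=\tfrac12\big[\Lambda_n(2)-\Lambda_n(\alpha_n)-(2-\alpha_n)\Lambda_n'(\alpha_n)\big]+O(\log n)\ge cn .$$
So in this range the $L^2$-rate overstates the typical error by an exponential factor.

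**Proof.** Write $\mu_n=\mu_{n,\alpha_n}$, $s_n=s_n(\alpha_n)$ and $Z=S_n-\log a_n$. Our choice of $a_n$ gives $Ne^{\Lambda_n(\alpha_n)}a_n^{-\alpha_n}=\sqrt{2\pi}s_n$. Therefore
$$NE^Y[\psi(w_n/a_n,f_n)]=\sqrt{2\pi}\,s_n\,\mu_n\big[e^{-\alpha_nZ}\psi(e^Z,f_n)\big].\tag{12}$$
Suppose that $\psi$ is a.e. continuous and $|\psi(y,v)|\le C\min(y^{\alpha+\eta},y^{\alpha-\eta})$ for some $\eta>0$. Replacing $\alpha_n$ by $\alpha$ changes the integrand on the right by at most $C|\alpha_n-\alpha||Z|e^{-\eta|Z|/2}$ for large $n$. This is negligible by Proposition 5(b). Since $\log a_n=\Lambda_n'(\alpha_n)+O(\log n)$, Proposition 5(c) gives
$$NE^Y[\psi(w_n/a_n,f_n)]\to\int\!\!\int_0^\infty\psi(y,v)\frac{dy}{y^{1+\alpha}}\,\nu(dv).\tag{13}$$

*Stable limit.* The integrand of $\Psi$ is an admissible $\psi$. So the second condition of (10) holds, with $\zeta_n^k=w_n^kf_n(\mathfrak X_n^k)/a_n$ and $e_n=c_n/a_n$. If $\alpha<1$, then $e_n=0$. Otherwise take $b\in(\alpha,2)$ and write $y=w_n/a_n$. By (13),
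$$|e_n|\le E^Y[y^b;y\le1]^{1/b}+E^Y[y\tau_\alpha(y);y>1]=O(N^{-1/b}).$$
Hence $Ne_n^2\to0$, and (10) applies.

*Boundary CLT.* For every $\varepsilon\in(0,1)$, (13) gives
$$\liminf\bar a_n^2/a_n^2\ge\log(1/\varepsilon)\int v^2\nu(dv).$$
So $a_n=o(\bar a_n)$. It also gives $NE^Y[w_n;w_n>a_n]=O(a_n)$. Truncating the weights at $a_n$ and recentering therefore changes $U_n$ by $o(\bar a_n)$ in expected supremum norm.

The truncated, centered summands are bounded by $2a_n=o(\bar a_n)$, and their total variance is $\bar a_n^2-O(N)$. By (6),
$$\log(a_n^2/N)=\Lambda_n(\alpha_n)+(2-\alpha_n)\Lambda_n'(\alpha_n)+O(\log n)=\Lambda_n(2)+o(n)\to\infty .$$
Thus $N=o(\bar a_n^2)$, and the theorems of Lindeberg and Skorokhod apply.

*Normalized filter, $\alpha<1$.* Use (13) with $\psi=e^{\mathrm iy(uv+u')}-1$. It gives
$$a_n^{-1}\sum_{k\le N}w_n^k\big(f_n(\mathfrak X_n^k),1\big)\Rightarrow\sum_iJ_i(v_i,1),$$
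where $(J_i,v_i)$ is a Poisson process with intensity $y^{-1-\alpha}dy\,\nu(dv)$. The ranked ratios $J_i/\sum_lJ_l$ have the Poisson–Dirichlet$(\alpha,0)$ law [15]. Take the quotient of the two coordinates.

*Normalized filter, $\alpha=1$.* Passing to subsequences, we may assume that $z_n(1)$ is bounded below or tends to $-\infty$. In the first case the LLN gives $\pi_n^N(f_n)-\pi_n(f_n)\to0$. Also $(1-\alpha_n)^+=O(n^{-1/2})$, so the claim follows from (6).

In the second case $\varepsilon_n=1-\alpha_n$ satisfies $\varepsilon_n\to0$ and $\varepsilon_n\sqrt n\to\infty$. By (12),
$$\frac{Nc_n}{a_n}=\sum_{l\ge0}\sqrt{2\pi}\,s_n\,\mu_n\big[f_ne^{\varepsilon_nZ};-l-1<Z\le-l\big].$$
Fix $R$ and put $\bar v=\int v\,\nu(dv)$. Proposition 5(c) holds for every sequence of shifts of size $o(\sqrt n)$, hence uniformly for $l\le R/\varepsilon_n$. For these $l$, the term of the sum is $e^{-\varepsilon_nl}(\bar v+o(1))$. By Proposition 5(b), the other terms total $O(e^{-R}/\varepsilon_n)$. Letting $R\to\infty$ gives $\varepsilon_nNc_n/a_n\to\bar v$.

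The stable limit now implies that $\varepsilon_na_n^{-1}\sum_kw_n^kf_n(\mathfrak X_n^k)\to\bar v$ in probability. Divide by the same statement for $f_n=1$, and recall that $\pi_{n,\alpha_n}(f_n)\to\bar v$. □

It follows that tracking needs fewer particles than model selection.

**Corollary 8** *For a regular model and $P$-almost all $Y$, if $\log N\ge H_n(1)-o(n/\log^2n)$, then $\pi_n^N(f_n)-\pi_n(f_n)\to0$ in probability. If also $(H_n(1)-\log N)/\sqrt n\to\infty$, then nevertheless $\sigma_n^N(1)/\sigma_n(1)\to0$ in probability.*

**Proof.** Along subsequences with $\alpha_n\ge1$, use the LLN. Along the others, $1-\alpha_n=o(1/\log^2n)$, so Theorem 7 and the last bound in (6) apply. The second claim is the LLN with $z_n(1)\to-\infty$. □

Without regularity, the first threshold can still be located to exponential order. The proof combines the truncation of [6] with the additive form of the noise.

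**Proposition 9** *Let $\pi_0$, $K$ and $h$ be arbitrary, and suppose $\int g\log^2g<\infty$. Put*
$$T_n=n\int g\log g-\sum_{j\le n}\log g(Y_j)-\log\sigma_n(1).$$
*For $P$-almost all $Y$, every $\varepsilon>0$ and every $|f|\le1$, we have $Q^Y$-almost surely (with $\sup\emptyset=0$)*
$$\sup_{N\ge e^{T_n+2\varepsilon n}}\frac{|\sigma_n^N(f)-\sigma_n(f)|}{\sigma_n(1)}\to0,\qquad\sup_{N\le e^{T_n-2\varepsilon n}}\frac{\sigma_n^N(1)}{\sigma_n(1)}\to0 .$$

**Proof.** Let $\delta_n=\mu_{n,1}(|S_n-T_n|>\varepsilon n)$. Under $P$, $\mu_{n,1}$ is the conditional law of $(X_0,\dots,X_n)$ given $Y_1,\dots,Y_n$. Also,
$$S_n(X)-T_n=\sum_{j\le n}\Big(\log g(V_j)-\int g\log g\Big).$$
For centered i.i.d. summands of finite variance, the probabilities that the sum exceeds $\varepsilon n$ in modulus are summable [11]. Hence $\sum_n\delta_n<\infty$ almost surely, for all rational $\varepsilon>0$ and so for all $\varepsilon>0$.

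Averages $\bar\zeta_N$ of integrable i.i.d. variables form a reverse martingale. Therefore $Q^Y(\sup_{N\ge N_0}|\bar\zeta_N|>\eta)\le E^Y|\bar\zeta_{N_0}|/\eta$.

For the first claim take $N_0=\lceil e^{T_n+2\varepsilon n}\rceil$. Truncating the weights at $e^{T_n+\varepsilon n}$ bounds the mean absolute error at $N_0$ by $e^{-\varepsilon n/2}+2\delta_n$.

For the second, Markov's inequality shows that all weights in question are below $e^{T_n-\varepsilon n}$, except with probability $e^{-\varepsilon n}$. The weights truncated at this level have mean at most $\delta_n$, and we take $N_0=1$. In both cases the Borel–Cantelli lemma concludes. □

## 4 The Failure Example Revisited

In [14, Example 3] the signal is a random walk observed in Gaussian noise. Averaged over observations from the reference measure, the particle variance is infinite already at $n=3$. Our theorems describe the filter along a typical observation path from the model itself.

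**Example 3** Let $h(x)=x$ and let $g$ be standard normal. Let $X_0$ and the increments of $X$ be independent centered normals of variance $1/2$. The model is regular by Example 2.

The inverse covariance matrix of $(X_0,\dots,X_{n-1})$ has determinant $2^n$ and eigenvalues
$$\kappa_j=4-4\cos\frac{(2j-1)\pi}{2n+1},\qquad 1\le j\le n.$$
Diagonalizing it shows that $\Lambda_n(\theta)$ equals, up to a term linear in $\theta$,
$$\varphi_n(\theta)=-\frac12\sum_{j=1}^n\log\frac{\kappa_j+\theta}{2}-\frac\theta2\sum_{j=1}^n\frac{\kappa_j+1}{\kappa_j+\theta}\,\eta_{n,j}^2 .$$
For each $n$, the $\eta_{n,j}$ are independent standard normals under $P$. Their coefficients are bounded for fixed $\theta$. A fourth moment bound and the Borel–Cantelli lemma let us replace $\eta_{n,j}^2$ by $1$, with almost sure error $o(n)$.

With $R=\sqrt{\theta^2+8\theta}$, we have
$$\frac1\pi\int_0^\pi\log(\theta+4-4\cos\omega)\,d\omega=\log\frac{\theta+4+R}2,\qquad\frac1\pi\int_0^\pi\frac{d\omega}{\theta+4-4\cos\omega}=\frac1R .$$
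Consequently,
$$\frac{\varphi_n(\theta)}n\to\varphi(\theta)=-\frac12\log\frac{\theta+4+R}4-\frac\theta2+\frac{\theta(\theta-1)}{2R}.$$
By convexity, almost surely this holds for all $\theta>0$ and the derivatives converge too. Linear terms do not affect $H_n$, so
$$\frac{H_n(\theta)}n\to H(\theta)=\frac12\log\frac{\theta+4+R}4+\frac{2\theta^2(\theta-1)}{R^3}.$$
The function $H$ runs from $0$ to $\infty$ and is strictly increasing by (6). Its two critical values are given by
$$e^{H(1)}=\sqrt2,\qquad\lambda_*:=e^{H(2)}=\frac{1+\sqrt5}2\,e^{1/(5\sqrt5)}=1.769\ldots$$

Take $N=\lfloor\lambda^n\rfloor$ with $\lambda>1$, and let $\alpha$ solve $H(\alpha)=\log\lambda$. For $P$-almost all $Y$, Theorems 6 and 7 give:

| Growth rate | Limit of $\sigma_n^N(1)/\sigma_n(1)$ | Rescaled partial sums, $f_n=1$ |
|---|---|---|
| $1<\lambda<\sqrt2$ | $0$, in probability | $\alpha$-stable subordinator, $\alpha<1$ |
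| $\sqrt2<\lambda<\lambda_*$ | $1$, almost surely | centered $\alpha$-stable process, $1<\alpha<2$ |
| $\lambda>\lambda_*$ | $1$, almost surely | Brownian motion, with the norming of [14] |

Here $\pi_{n,\theta}$ is the Kalman filter that assumes observation variance $1/\theta$. For $\lambda<\sqrt2$, let $f_n$ be the indicator of the half-line below the mean of $\pi_{n,\alpha_n}$. Then $\nu$ is Bernoulli$(1/2)$, and $\pi_n^N(f_n)$ has a nondegenerate limit law. So the normalized filter is inconsistent there as well.

Finally, the relative variance $\gamma_n^W(1)/\sigma_n(1)^2$ equals $e^{n(\varphi(2)-2\varphi(1))+o(n)}$, and $e^{\varphi(2)-2\varphi(1)}=1.5458\ldots$ lies strictly between the two thresholds. For $\sqrt2<\lambda<1.545$, the relative error of the Bayes factor vanishes almost surely although its mean square diverges. For $1.546<\lambda<\lambda_*$, the mean square vanishes exponentially fast, yet the central limit theorem fails.
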